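# Surplus Rank under Staggered Adoption: Two Thresholds for the Failure of Four-Block Confidence Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CAST procedure of Xia, Yan and Wainwright imputes a counterfactual mean from truncated SVDs of two overlapping submatrices, and reports a heteroskedasticity-robust confidence interval. Its guarantee takes the rank as known. We study a rank that is overstated by a fixed amount, in Gaussian panels with dimensions of order $n$ where the target unit and period have their own noise variances. While these variances lie below explicit critical values, the surplus leaves the estimate unchanged to first order if and only if the $N_2\times T_2$ missing block satisfies $N_2+T_2\gg n^{2/3}$. For much smaller blocks we find the limit law, and prove undercoverage at every confidence level, even for homoskedastic noise. When both variances exceed their critical values, one surplus factor makes the estimate inconsistent at every block size, and coverage can be arbitrarily close to zero.

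## 1 Introduction

In a panel of $N$ units and $T$ periods, the untreated outcomes of a unit go missing once it adopts a treatment. A low-rank model allows them to be imputed. The CAST procedure [XYW24] does so by cutting a staggered design into four-block problems, applying the estimator of [BN21, YW24] to each, and attaching a sandwich variance estimate. Its theory assumes that the true rank is supplied, whereas in applications the rank is read from a scree plot.

There is a case for choosing the rank generously. Extra factors are asymptotically harmless for coefficients in interactive fixed effects regressions [MW15] and in factor-augmented regressions [LTWX26]. Matrix entries are more delicate. Barigozzi and Cho [BC20] trim the sample eigenvectors to control the damage from surplus components, and Choi, Kwon and Liao [CKL23] avoid those components by using external weights. None of these papers gives the law of an entry imputed by ordinary SVDs of excessive rank. CAST also has a feature of its own: it takes *two* SVDs, of matrices that share a block. Do they fit the same noise, and does the sandwich formula account for it?

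This paper answers these questions with two thresholds. The first concerns the size of the missing block. When $N_2+T_2\ll n^{2/3}$, the two SVDs fit the same noise. Under homoskedasticity the error and the reported standard error then both grow, and we prove that the net effect is always undercoverage. The extra error disappears exactly when $N_2+T_2\gg n^{2/3}$. The second threshold concerns heteroskedasticity. If the target unit and period are both noisier than the rest by an explicit constant factor, then the estimate is inconsistent, however strong the true factors and whatever the block size. For a square panel with a small missing block, the critical variance ratio is $2$.

The exponent $2/3$ comes from random matrix theory. Forrester and Nagao [FN11] found this scale for minors of the GUE, and [BLZ20] found its analogue under resampling. Bao et al. [BCEHK25] prove that the top eigenvectors of a Wigner matrix and its minor align when at most $n^{2/3-\epsilon}$ rows are removed, and decorrelate beyond $n^{2/3+\epsilon}$. They leave open the overlap in the critical window. For rectangular Gaussian matrices, Lemma 3 below removes the margins $n^{\pm\epsilon}$ and shows that the overlap stays away from zero throughout the window. The second threshold is the spiked-matrix transition of [BBP05, Pau07].

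Section 2 sets up the problem, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Background and problem formulation

### 2.1 The four-block procedure

We observe $Y=M+E\in\mathbb R^{N\times T}$ outside its bottom-right $N_2\times T_2$ block. Put $N_1=N-N_2$ and $T_1=T-T_2$, and fix a target $(i,t)$ in the missing block. The mean has the rank-$r$ SVD $M=U\Sigma V^\top$, and the analyst uses rank $r+k$.

Let $L\in\mathbb R^{N\times T_1}$ consist of the first $T_1$ columns of $Y$, and let $L'\in\mathbb R^{T\times N_1}$ be the transpose of its first $N_1$ rows. A prime marks the exchange of units and periods. On a matrix, the subscript $1$ keeps the first $N_1$ units or the first $T_1$ periods, and the subscripts $i,t$ select a row. We split the leading $r+k$ singular triples into the first $r$ and the remaining $k$:

| matrix | left vectors | values | right vectors |
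|---|---|---|---|
| $L$ | $[\hat U,P]$ | $\hat\Sigma,\ S$ | $[\hat V,Q]$ |
| $L'$ | $[\check V,P']$ | $\check\Sigma,\ S'$ | $[\check U,Q']$ |

Let $y$ be row $i$ of $L$ and $y'$ be row $t$ of $L'$, viewed as column vectors. Let $f$ and $f'$ be their projections onto the column spaces of $[\hat V,Q]$ and $[\check U,Q']$. With $+$ denoting the pseudoinverse, define
$$\omega=\big([\hat U_i,P_i][\hat U_1,P_1]^+\big)^\top,\qquad \omega'=\big([\check V_t,P'_t][\check V_1,P'_1]^+\big)^\top .$$
In this notation, Algorithms 1 and 2 of [XYW24] return
$$\widehat M=\langle\omega,f'\rangle,\qquad \widehat\gamma=\|\omega\circ(y'-f')\|^2+\|\omega'\circ(y-f)\|^2,\qquad \mathsf{CI}=[\widehat M\pm z_\alpha\widehat\gamma^{1/2}].$$
Here $\circ$ is the entrywise product and $z_\alpha=\Phi^{-1}(1-\alpha/2)$. We write $\widehat M_0,\omega_0,f_0'$ for the versions with $k=0$. *Coverage* means $\mathbb P(M_{it}\in\mathsf{CI})$.

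### 2.2 The model

Let $\varepsilon$ and $\varepsilon'$ be the noise in $y$ and $y'$. We consider a sequence of problems indexed by $n$, with $r,k\ge1$ and $a,b>0$ fixed.

**Dimensions:** The ratios $N_1/n$, $T_1/n$, $N/n$ and $T/n$ have positive finite limits. The sizes $N_2,T_2\ge1$ may be bounded, of order $n$, or in between.

**Signal:** We have $U_1^\top U_1\succeq cI$ and $V_1^\top V_1\succeq cI$, all rows of $U$ and $V$ have norm at most $C/\sqrt n$, and $\sigma_r:=\Sigma_{rr}\gg\sqrt n$.

**Noise:** The entries are independent centered Gaussians. They have variance $a$ in $\varepsilon$, variance $b$ in $\varepsilon'$, and variance $1$ elsewhere.

The leading error term at the true rank is
$$Z=\langle\omega^\star,\varepsilon'\rangle+\langle\nu^\star,\varepsilon\rangle,\qquad \omega^\star=(U_iU_1^+)^\top,\quad \nu^\star=(V_tV_1^+)^\top .$$
We assume that $\gamma^\star:=\operatorname{var}Z$ satisfies $n\gamma^\star\to\gamma>0$. This noise model is a special case of the one in [XYW24]. At $k=0$ the coverage tends to $1-\alpha$ for all $a,b$, by Lemmas 1 and 4 below.

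## 3 Coverage with a surplus rank

Define
$$h=\sqrt N+\sqrt{T_1},\qquad h'=\sqrt T+\sqrt{N_1},\qquad h_0=\sqrt{N_1}+\sqrt{T_1},$$
$$d=\sqrt N-(a-1)\sqrt{T_1},\qquad d'=\sqrt T-(b-1)\sqrt{N_1}.$$
Let $\bar h,\bar d,\bar d'$ be the limits of $h,d,d'$ divided by $\sqrt n$. Call the unit *subcritical* if $\bar d>0$ and *supercritical* if $\bar d<0$. Classify the period by $\bar d'$ in the same way. The critical variances are thus the limits of $1+\sqrt{N/T_1}$ and $1+\sqrt{T/N_1}$.

### 3.1 The threshold in block size

**Theorem 1.** *Suppose that the unit and the period are subcritical. There are $g,g'\sim\mathcal N(0,I_k)$ and a random $k\times k$ matrix $\Omega$ with $\|\Omega\|\le1+o_P(1)$, such that $Z,g,g',\Omega$ are independent and*
$$\widehat M-M_{it}=Z+\frac{Nh_0h'}{N_1h}\,\frac{\sqrt{ab}}{dd'}\;g^\top\Omega g'+o_P(n^{-1/2}),\tag{1}$$
$$\widehat\gamma=\gamma^\star+ab\Big(\frac{N\|g\|^2}{N_1d^2}+\frac{T\|g'\|^2}{T_1d'^2}\Big)+o_P(n^{-1}).\tag{2}$$
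*Moreover, $\Omega\to0$ in probability if and only if $(N_2+T_2)/n^{2/3}\to\infty$. If this ratio tends to zero, then $\Omega\Omega^\top\to I_k$ in probability.*

**Theorem 2.** *Under the conditions of Theorem 1, the following hold for every $\alpha\in(0,1)$.*

*(a) We have $\sqrt n(\widehat M-\widehat M_0)\to0$ in probability if and only if $(N_2+T_2)/n^{2/3}\to\infty$. In that case, the limiting coverage is strictly above $1-\alpha$.*

*(b) If $(N_2+T_2)/n^{2/3}\to0$, then, with $\xi\sim\mathcal N(0,1)$ independent of $g,g'$,*
$$\frac{\widehat M-M_{it}}{\widehat\gamma^{1/2}}\ \Rightarrow\ \frac{\sqrt\gamma\,\xi+\sqrt{ab}\,\bar h\langle g,g'\rangle/(\bar d\bar d')}{\sqrt{\gamma+ab\big(\|g\|^2/\bar d^2+\|g'\|^2/\bar d'^2\big)}}.\tag{3}$$
*When $a,b\ge1$, the limiting coverage is strictly below $1-\alpha$. It tends to zero as $a$ and $b$ increase to their critical values.*

For example, take a square homoskedastic panel with a small missing block. As $k$ grows, the law (3) tends to $\mathcal N(0,2)$, so the coverage of a nominal 95% interval approaches 83.4%.

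### 3.2 The threshold in noise variance

Define
$$\eta=\max\Big\{1,\frac{(a-1)_+^2T_1}{N}\Big\},\qquad \theta=\frac{\eta-1}{\eta-1+a},\qquad \lambda=\frac{N(\eta-1)}{aN_1}.$$
Define $\eta',\theta',\lambda'$ by replacing $(a,N,N_1,T_1)$ with $(b,T,T_1,N_1)$.

**Theorem 3.** *Suppose that $\bar d,\bar d'\neq0$ and at least one of them is negative. For every block size,*
$$\widehat\gamma=\Gamma+o_P(1),\qquad\text{where }\ \Gamma:=b\lambda/\eta'+a\lambda'/\eta\ \text{ has a positive limit.}$$

*(a) If exactly one of the unit and the period is supercritical, then $\widehat M-M_{it}\to0$ in probability, although the interval does not shrink.*

*(b) If both are supercritical, then $\widehat M-M_{it}=\sqrt v\,\xi+o_P(1)$. Here $\xi\sim\mathcal N(0,1)$ is independent of $v$, and $b\lambda\theta'^2-o_P(1)\le v=O_P(1)$. Hence $\widehat M$ is inconsistent, and*
$$\limsup\mathbb P(M_{it}\in\mathsf{CI})\le\lim\Big\{2\Phi\Big(z_\alpha\sqrt{\Gamma/(b\lambda\theta'^2)}\Big)-1\Big\}.\tag{4}$$

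For a fixed panel shape and $a=b\to\infty$, the bound (4) is $O(1/a)$. As a concrete case, let all four blocks be $n\times n$, and let the target unit and period have three times the usual noise standard deviation. Then $\eta=\eta'=32$ and $\theta'=31/40$, and a 95% interval has asymptotic coverage below 48%.

By Lemma 2, each of $L$ and $L'$ has $r+1$ singular values separated from the bulk in this regime. A scree plot can therefore suggest the harmful rank.

**Some proof intuition:** A surplus component has a singular value of order $\sqrt n$, and its coordinates at $i$ and $t$ are usually of order $n^{-1/2}$. Its contribution is thus of order $n^{-1/2}$ times the overlap between the components found by the two SVDs. In the supercritical case both coordinates are of order one, and an overlap of order $n^{-1/2}$ already gives an error of order one.

### 3.3 General staggered designs

CAST analyzes each entry inside its own four-block submatrix, so the theorems apply whenever that submatrix satisfies Section 2.2. Its missing block can be small even when much of the panel is treated.

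Consider a $2n\times2n$ homoskedastic panel in which one unit adopts in each of the last $n$ periods. For an entry $\ell$ periods after adoption, the reduction in [XYW24, Appendix A] gives $N_2=T_2=\ell+1$. With any fixed surplus, the intervals therefore undercover for $\ell\ll n^{2/3}$ and overcover for $\ell\gg n^{2/3}$. The failure falls on the short-run effects.

## 4 Discussion

Overstating the rank is not a safe default for CAST. It causes undercoverage for small missing blocks, and inconsistency at all block sizes once the target unit and period are noisy enough. These results concern a fixed working rank, and do not apply to a consistent rank selector.

The proofs use Gaussian noise, which suffices for the negative conclusions. We have not shown that the thresholds are the same for other noise laws. We also leave open the exactly critical variances, and the limit law of $\Omega$ when $N_2+T_2\asymp n^{2/3}$.

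## Appendix A: Proofs of the main theorems

For vectors and matrices, $O_P$ and $o_P$ refer to the Euclidean and operator norms. Constants $c,C$ do not depend on $n$.

### A.1 Removing the signal

Let $E_{\rm left}$, $E_{\rm up}$ and $E_0$ be the noise in the first $T_1$ columns, the first $N_1$ rows, and their intersection. Each has norm $O_P(\sqrt n)$.

Let $\bar U$ and $U_\perp$ be orthonormal bases of $\operatorname{col}U_1$ and its complement in $\mathbb R^{N_1}$. Define $\bar V,V_\perp$ likewise. Let $\Lambda$ be an orthonormal basis of $\{x\in\mathbb R^N:U^\top x=0,\ x_i=0\}$ that begins with the columns of $U_\perp$, padded with zeros. Set
$$G=\Lambda^\top LV_\perp=\begin{bmatrix}A\\ B'^\top\end{bmatrix},\qquad G'=\Lambda'^\top L'U_\perp=\begin{bmatrix}A^\top\\ B^\top\end{bmatrix}.$$
Here $A=U_\perp^\top E_0V_\perp$, while $B$ and $B'$ have $T_2-1$ and $N_2-1$ columns.

The entries of $A,B,B'$ are orthonormal linear forms in $E$ that avoid row $i$ and column $t$. They are therefore i.i.d. standard Gaussian, and independent of all forms orthogonal to them. Put $\varrho=E_{\rm up}VV_t^\top-E_0\nu^\star$, a vector with i.i.d. entries of variance $O(1/n)$. We have:

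- (I1) $A,B,B',\varepsilon,\varepsilon'$ are independent, and $\varepsilon'$ is independent of $(L,G')$.
- (I2) $\varrho$ is independent of $(G,\varepsilon)$.
- (I3) $U_\perp^\top E_{\rm up}V$ is independent of $(G,G',\varepsilon)$.

Let $(s_j,u_j,v_j)$ be the singular triples of $G$, and define
$$g_j=\langle V_\perp v_j,\varepsilon\rangle/\sqrt a,\qquad g_l'=\langle U_\perp v_l',\varepsilon'\rangle/\sqrt b,\qquad \Omega_{jl}=v_l'^\top Av_j/h_0 .$$
Since $\nu^\star\perp V_\perp$ and $\omega^\star\perp U_\perp$, (I1) gives the laws and independence stated in Theorem 1. Also $\|\Omega\|\le\|A\|/h_0=1+o_P(1)$.

Finally, let $\mathbf G=\begin{bmatrix}0&G\\G^\top&0\end{bmatrix}$ be the dilation of $G$. Put $R(z)=(z-\mathbf G)^+$, with blocks $R_{11},R_{12},R_{21},R_{22}$.

### A.2 Five lemmas

**Lemma 1 (true rank).** *The column spaces of $\hat U,\hat V,\check V,\check U$ are within $o_P(1)$ of those of $U,\bar V,V,\bar U$. For some $\beta\in\mathbb R^r$,*
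$$\omega_0=\omega^\star+o_P(n^{-1/2}),\qquad f_0'=\hat U_1\beta+\varrho+o_P(1),\qquad y'-f_0'=\varepsilon'+O_P(1).$$
*Moreover, $\widehat M_0-M_{it}=Z+o_P(n^{-1/2})$.*

The last expansion is that of [YW24, XYW24]. See Section B.1 for a proof under our conditions.

**Lemma 2 (surplus components).** *Let $\iota=0$ if the unit is subcritical and $\iota=1$ if it is supercritical. Write $(S^{(j)},P^{(j)},Q^{(j)})$ for the $(r+j)$th singular triple of $L$, with a suitable choice of sign.*

*(a) For each fixed $j\ge1$, we have $S^{(j+\iota)}=h+o_P(\sqrt n)$ and*
$$P^{(j+\iota)}=\Lambda u_j+o_P(1),\qquad Q^{(j+\iota)}=V_\perp v_j+o_P(1),\qquad P_i^{(j+\iota)}=\sqrt a\,g_j/d+o_P(n^{-1/2}).$$

*(b) If $\iota=1$, put $z_*^2=aT_1+aN/(a-1)$. Then $z_*-h\ge c\sqrt n$, $S^{(1)}=z_*+o_P(\sqrt n)$, and*
$$P^{(1)}=\sqrt\theta\,\big(e_i+\Lambda R_{12}(z_*)V_\perp^\top\varepsilon\big)+o_P(1),$$
$$Q^{(1)}=(\sqrt\theta+o_P(1))\,V_\perp R_{22}(S^{(1)})V_\perp^\top\big(\varepsilon-E_{\rm left}^\top UU_i^\top\big)+o_P(n^{-1/2}).$$

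See Section B.3 for the proof. Formulas of this type for spiked covariance matrices appear in [Pau07, BKYY16]. We need them jointly with $G$, and in the presence of an arbitrarily large mean.

**Lemma 3 (minors).** *Let $X=[A,B]$ be a $p\times q$ standard Gaussian matrix, where $B$ has $m$ columns and $p/n$, $q/n$, $(q-m)/n$ have positive finite limits. Let $x_j$ and $w_j$ be the left singular vectors of $X$ and $A$.*

*(a) If $m=o(n^{2/3})$, then $\sum_{j\le k}(x_jx_j^\top-w_jw_j^\top)=o_P(1)$.*

*(b) If $m\gg n^{2/3}$, and $v$ is a unit vector with $(A,v)$ independent of $B$, then $x_j^\top Av=o_P(\sqrt n)$ for each fixed $j$.*

*(c) If $m=O(n^{2/3})$, then $1/\langle x_1,w_1\rangle=O_P(1)$.*

See Section B.4 for the proof.

**Lemma 4 (sandwich).** *Let $x=y'-f'$. If $\bar U^\top x=o_P(\|x\|)$ and $\langle x,\omega\rangle=o_P(\|x\|\|\omega\|)$, then*
$$\|\omega\circ x\|^2=(1+o_P(1))\,\|\omega\|^2\|x\|^2/N_1 .$$

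See Section B.5 for the proof.

**Lemma 5 (comparison with the normal law).** *Let $X\sim\mathcal N(0,\sigma^2I_k)$, $X'\sim\mathcal N(0,\sigma'^2I_k)$ and $\xi\sim\mathcal N(0,1)$ be independent. Put*
$$\rho=(\|X\|^2+\|X'\|^2)^{1/2},\qquad x=(1/\sigma+1/\sigma')\langle X,X'\rangle/\rho .$$
*Then $|x|$ stochastically dominates $|\xi|$. For all $\gamma,z>0$ and $\kappa\ge1$,*
$$\mathbb P\big(|\sqrt\gamma\,\xi+\kappa\rho x|>z\sqrt{\gamma+\rho^2}\big)>\mathbb P(|\xi|>z).$$

See Section B.6 for the proof.

### A.3 Proof of Theorem 1

Let $\tilde P=(I-\hat U_1\hat U_1^+)P_1$. Partitioned regression gives $\omega=\omega_0+\tilde\omega$ and $f'=f_0'+\tilde f$, where
$$\tilde\omega=\tilde P(\tilde P^\top\tilde P)^{-1}(P_i-\omega_0^\top P_1)^\top,\qquad \tilde f=Q'S'P_t'^\top .$$
Here $\tilde\omega\perp\hat U_1$ and $\tilde f\perp\check U$. Lemma 1 therefore yields
$$\widehat M-\widehat M_0=\langle\tilde\omega,\tilde f\rangle+\langle\tilde\omega,\varrho\rangle+o_P\big(\|\tilde\omega\|+n^{-1/2}\|\tilde f\|\big).\tag{5}$$

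The $u_j$ have a jointly rotation-invariant law, up to signs. We also have $\|\Lambda_1\|\le1$ and $\operatorname{tr}\Lambda_1^\top\Lambda_1=N_1+O(1)$. Hence
$$\langle\Lambda_1u_j,\Lambda_1u_l\rangle=\tfrac{N_1}N\langle u_j,u_l\rangle+o_P(1),\qquad \bar U^\top\Lambda_1u_j=o_P(1).\tag{6}$$
With Lemma 2(a), this gives $\tilde P=P_1+o_P(1)$ and $\omega_0^\top P_1=o_P(n^{-1/2})$. Consequently,
$$\tilde\omega=\frac{N\sqrt a}{N_1d}\sum_{j\le k}g_j\Lambda_1u_j+o_P(n^{-1/2}),\qquad \tilde f=\frac{h'\sqrt b}{d'}\sum_{l\le k}g_l'U_\perp v_l'+o_P(1).$$
By (I2), $\langle\tilde\omega,\varrho\rangle=o_P(n^{-1/2})$. Since $U_\perp^\top\Lambda_1u_j=Av_j/s_j$, we have $\langle\Lambda_1u_j,U_\perp v_l'\rangle=h_0\Omega_{jl}/s_j$. Substituting into (5) proves (1).

Next, $y'-f'=\varepsilon'+O_P(1)$, and $\varepsilon'$ is independent of $\omega$. By Lemma 4, the first term of $\widehat\gamma$ is $(b+o_P(1))\|\omega\|^2$, where
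$$\|\omega\|^2=\|\omega_0\|^2+\|\tilde\omega\|^2=\|\omega^\star\|^2+\frac{aN\|g\|^2}{N_1d^2}+o_P(n^{-1}).$$
The second term is symmetric, which proves (2).

It remains to study $\Omega$. The vectors $v_l'$ and $v_j$ are left singular vectors of $[A,B]$ and $[A^\top,B']$, so Lemma 3 applies to both.

Suppose that $N_2+T_2\gg n^{2/3}$. Along subsequences, one of the two matrices satisfies part (b), so $\Omega\to0$.

Suppose that $N_2+T_2\ll n^{2/3}$. By part (a), $\Omega$ is within $o_P(1)$ of $\operatorname{diag}(s_1(A),\dots,s_k(A))/h_0$, multiplied on each side by an orthogonal matrix. Thus $\Omega\Omega^\top\to I_k$.

Finally, suppose that $N_2+T_2=O(n^{2/3})$ along a subsequence. Let $\tilde w_l$ be the right singular vectors of $A$, and write
$$\Omega_{11}=\sum_l\frac{s_l(A)}{h_0}\langle v_1',w_l\rangle\langle\tilde w_l,v_1\rangle .$$
By part (c), the first term is bounded away from zero in probability. Replacing $B$ by $(I-2w_1w_1^\top)B$ preserves the joint law, and flips the sign of this term relative to the rest. For one of the two signs, $|\Omega_{11}|$ is at least the modulus of the first term. Hence $\Omega\not\to0$. ∎

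### A.4 Proof of Theorem 2

By independence, $g^\top\Omega g'\to0$ in probability if and only if $\Omega\to0$. Together with Lemma 1 and Theorem 1, this proves the equivalence in (a). When $\Omega\to0$, the studentized error converges to $\xi$ times an independent factor in $(0,1)$. This gives strict overcoverage.

In (b), we have $N\sim N_1$, $T\sim T_1$ and $h\sim h'\sim h_0$. The matrix $\Omega$ is within $o_P(1)$ of an orthogonal matrix independent of $(Z,g,g')$. Absorbing that matrix into $g'$ gives (3).

The limit is the variable in Lemma 5, with
$$X=\sqrt{ab}\,g/\bar d,\qquad X'=\sqrt{ab}\,g'/\bar d',\qquad \kappa=\bar h/(\bar d+\bar d').$$
If $a,b\ge1$, then $\kappa\ge1$, and the lemma gives strict undercoverage. As $\bar d,\bar d'\downarrow0$, both $\kappa$ and $\rho$ diverge, while $|x|$ stochastically dominates $|\xi|$. The modulus of (3) then diverges in probability, so the coverage tends to zero. ∎

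### A.5 Proof of Theorem 3

**The weights:** If the unit is subcritical, then $\tilde\omega=o_P(1)$, and we set $\omega^\circ=0$. Otherwise put $u_0=\sqrt\theta R_{12}(z_*)V_\perp^\top\varepsilon$. Lemma 2 and $P^\top P=I$ show that $u_0,\dots,u_{k-1}$ are asymptotically orthogonal, with $\|u_0\|^2=1-\theta+o_P(1)$. Their joint law is rotation invariant up to signs, so (6) applies. Since $P_i=(\sqrt\theta,0,\dots,0)+o_P(1)$, we obtain
$$\tilde\omega=\omega^\circ+o_P(1),\qquad \omega^\circ:=\frac{N\sqrt\theta}{N_1(1-\theta)}\Lambda_1u_0 .$$
In both cases, $\omega^\circ$ is a function of $(G,\varepsilon)$, with $\|\omega^\circ\|^2=\lambda+o_P(1)$ and $\bar U^\top\omega^\circ=o_P(1)$.

**The estimate:** We have $\tilde f=O_P(\sqrt n)$, so (5) and (I2) give $\widehat M-M_{it}=\langle\tilde\omega,\tilde f\rangle+o_P(1)$.

Each component of $\tilde f$ covered by Lemma 2(a) is an $O_P(1)$ multiple of $U_\perp v_l'+o_P(1)$. Given $(G,G')$, the product $\langle\omega^\circ,U_\perp v_l'\rangle$ is linear in $\varepsilon$, with coefficient vector $O_P(n^{-1/2})$. These components therefore contribute $o_P(1)$. This settles the case of a subcritical period.

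If the period is supercritical, put $D(z)=zU_\perp R_{22}'(z)U_\perp^\top$ and $D=D(z_*')$. By Lemma 2(b), the remaining component contributes
$$(\theta'+o_P(1))\,\tilde\omega^\top D(S'^{(1)})\big(\varepsilon'-E_{\rm up}VV_t^\top\big)+o_P(1).$$
The vector $E_{\rm up}VV_t^\top$ is $O_P(1)$. In its term we may thus replace $\tilde\omega$ by $\omega^\circ$ and $D(S'^{(1)})$ by $D$. That term is then $o_P(1)$ by (I3).

For the term in $\varepsilon'$, condition on $(L,G')$. On an interval of length $c\sqrt n$ around $z_*'$, the $z$-derivative of $\tilde\omega^\top D(z)\varepsilon'$ has conditional variance $O_P(1/n)$. Its squared integral is thus $O_P(n^{-1/2})$. By Cauchy–Schwarz, moving $z$ by $o_P(\sqrt n)$ changes the term by $o_P(1)$. By (I1), replacing $\tilde\omega$ with $\omega^\circ$ also costs $o_P(1)$. Hence
$$\widehat M-M_{it}=\theta'\langle D\omega^\circ,\varepsilon'\rangle+o_P(1).$$
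The leading term is conditionally centered Gaussian, with variance $v=b\theta'^2\|D\omega^\circ\|^2$. It vanishes if the unit is subcritical. Since $zR_{22}'(z)=z^2(z^2-G'^\top G')^{-1}$, we have $I\preceq D\preceq CI$ on $\operatorname{col}U_\perp$ with probability tending to one. This gives the bounds on $v$.

**The variance estimate:** Set $D=0$ if the period is subcritical. Lemmas 1 and 2 give $y'-f'=(I-\theta'D)\varepsilon'+o_P(\sqrt n)$. In the supercritical case, $z_*'^2\theta'=bN_1(1-1/\eta')$. So in both cases
$$\|y'-f'\|^2=\|y'-f_0'\|^2-\|\tilde f\|^2=bN_1/\eta'+o_P(n).$$
The hypotheses of Lemma 4 hold by (I1). The first term of $\widehat\gamma$ is therefore $b\lambda/\eta'+o_P(1)$, and the second is symmetric. The bound (4) follows. ∎

## Appendix B: Proofs of the technical lemmas

Auxiliary symbols in this appendix are local to each subsection.

### B.1 Proof of Lemma 1

The first claim is Wedin's theorem, since $\sigma_r\gg\sqrt n$.

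Next we use a standard leave-one-out argument. Let $(U^\circ,\Sigma^\circ,V^\circ)$ be the rank-$r$ SVD of $L-e_i\varepsilon^\top$. This matrix is independent of $\varepsilon$, and we call its noise $E^\circ$. Its $i$th row is noiseless, so
$$U_i^\circ=U_iU^\top\big(U^\circ-E^\circ V^\circ(\Sigma^\circ)^{-1}\big)=O_P(n^{-1/2}).$$
Wedin's theorem gives
$$\|\hat V\hat V^\top-V^\circ V^{\circ\top}\|\le C\big(\|\varepsilon^\top V^\circ\|+\|\varepsilon\|\|U_i^\circ\|\big)/\sigma_r=o_P(n^{-1/2}).$$
Also $\|V^\circ V^{\circ\top}-\bar V\bar V^\top\|_F=o_P(1)$. Using independence, and then the identity $\hat U_i=U_iU^\top(\hat U-E_{\rm left}\hat V\hat\Sigma^{-1})+\varepsilon^\top\hat V\hat\Sigma^{-1}$, we get
$$\hat V\hat V^\top\varepsilon=\bar V\bar V^\top\varepsilon+o_P(1),\qquad \hat U_i=U_iU^\top\hat U+o_P(n^{-1/2}).\tag{7}$$
The analogous bounds hold for $L'$. The claim about $\omega_0$ follows from (7).

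Define
$$x_0=\check V\check V_t^\top,\qquad x=\hat V(V_1^\top\hat V)^{-1}V^\top x_0,\qquad x'=\check U(U_1^\top\check U)^{-1}U_i^\top .$$
Up to $o_P(n^{-1/2})$, these equal $VV_t^\top$, $\nu^\star$ and $\omega^\star$. Since $x\in\operatorname{col}\hat V$, we may write $Lx=\hat U\beta$. Using $V_1^\top x=V^\top x_0$, we find
$$f_0'=L'^\top x_0=\hat U_1\beta+E_{\rm up}x_0-E_0x=\hat U_1\beta+\varrho+o_P(1).$$
Moreover,
$$(I-\check U\check U^\top)U_1\Sigma=-(I-\check U\check U^\top)E_{\rm up}\check V(V^\top\check V)^{-1}=O_P(\sqrt n).$$
Multiplying by $V_t^\top$ and using (7) for $L'$ gives $y'-f_0'=\varepsilon'+O_P(1)$.

Finally, combine $\hat U_i\beta=U_i\Sigma V^\top x_0+\langle\varepsilon,x\rangle$ with $\langle x',y'-f_0'\rangle=0$. This gives the identity
$$\widehat M_0-M_{it}=\langle\varepsilon,x\rangle+\langle\varepsilon',x'\rangle-\langle x',E_{\rm up}x_0\rangle+\langle\omega_0,E_{\rm up}x_0-E_0x\rangle .$$
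By (7), the first two terms sum to $Z+o_P(n^{-1/2})$. In the other two, replacing each vector by its deterministic approximation costs $o_P(n^{-1/2})$. What remains is Gaussian with variance $O(n^{-2})$. ∎

### B.2 The spectral edge of a Gaussian matrix

Let $G$ be $p\times q$ standard Gaussian, where $p/n$ and $q/n$ have positive finite limits. Here $h=\sqrt p+\sqrt q$; for the matrix in Section A.1, this differs from the earlier $h$ by $O(n^{-1/2})$. Put $\delta=n^{-1/6}$ and $\tau_l=(h-s_l)_+/\delta$.

We use two published facts. First, the suitably normalized top Wishart eigenvalues converge jointly to the eigenvalues of the stochastic Airy operator, which are almost surely distinct [RRV11, Theorem 1.4]. Thus, for fixed $j$,
$$s_j-h=O_P(\delta),\qquad 1/(s_j-s_{j+1})=O_P(1/\delta).\tag{8}$$

Second, the Marchenko–Pastur law gives $\operatorname{tr}R_{jj}(z)=m_j(z)+o_P(\sqrt n)$ for $z\ge h+c\sqrt n$. The functions $m_1,m_2$ are decreasing and satisfy
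$$m_1(z-m_2)=p,\qquad m_2(z-m_1)=q.\tag{9}$$
At $z=h$, the only solution of (9) is $(\sqrt p,\sqrt q)$.

**Lemma 6.**

*(a) For $x\ge1$, we have $\mathbb E\#\{l:\tau_l\le x\}\le Cx^{3/2}$. Hence $\mathbb E\sum_l(1+\tau_l)^{-2}\le C$.*

*(b) Let $z=h+O_P(\delta)$ be a function of $G$ with $\|R(z)\|=O_P(1/\delta)$. Then*
$$\|R(z)\|_F=O_P(1/\delta),\qquad \operatorname{tr}R_{11}(z)=\sqrt p+o_P(\sqrt n),\qquad \operatorname{tr}R_{22}(z)=\sqrt q+o_P(\sqrt n).$$

*(c) Let $z=h+K\delta$ with $K$ fixed. On the event $s_1<z$, any given diagonal entry of $R_{22}(z)$ is at least $1/(\sqrt q+O_P(n^{1/6}))$.*

*Proof.* Bidiagonalize $G$ starting from a given column, as in [DE02]. This reduces $\mathbf G$, apart from zero eigenvalues, to a tridiagonal matrix $J$ of size $\ell\asymp n$ whose first coordinate is that column. The diagonal of $J$ is zero. Its off-diagonal entries are independent, with laws $\chi_p,\chi_{q-1},\chi_{p-1},\chi_{q-2},\dots$

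Write these entries as $\mu_j+\xi_j$, where $\mu_j$ is the mean, so that $\mathbb E\xi_j^4\le C$. Set $\mu_0=\mu_\ell=0$, $H=h-\mathbb EJ$ and $\Xi=J-\mathbb EJ$. Then
$$v^\top Hv=\sum_j\mu_j(v_j-v_{j+1})^2+\sum_j(h-\mu_{j-1}-\mu_j)v_j^2 .\tag{10}$$
Recall that $\sqrt{m-1}\le\mathbb E\chi_m\le\sqrt m$. The second coefficient is therefore at least $cj/\sqrt n$, and $\mu_j\ge c\sqrt n$ for $j\le\min(p,q)$. For larger $j$, the second sum controls the differences. Writing $\nabla v$ for the vector of differences, we get
$$v^\top Hv\ge c\Big(\sqrt n\,\|\nabla v\|^2+n^{-1/2}\sum_jjv_j^2\Big).\tag{11}$$

For (a), we use a Birman–Schwinger argument. Suppose that $v$ vanishes at the first $m\le\ell$ multiples of $\beta=\lceil(n/m)^{1/3}\rceil$. The discrete Poincaré inequality and (11) give
$$v^\top Hv\ge c\min\{\sqrt n/\beta^2,\ m\beta/\sqrt n\}\|v\|^2\ge c\,m^{2/3}\delta\|v\|^2 .$$
So the $(m+1)$th smallest eigenvalue of $H$ is at least $cm^{2/3}\delta$. The matrix $W=(H+x\delta)^{-1}$ thus satisfies $(x\delta)^2\operatorname{tr}W^2\le Cx^{3/2}$. In addition,
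$$v_j^2\le\|v\|^2/\ell+2\|v\|\|\nabla v\|\le C\delta\,v^\top W^{-1}v,$$
which gives $W_{jj}\le C\delta$.

If $J$ has $m$ eigenvalues at least $h-x\delta$, then $W^{1/2}(\Xi+2x\delta)W^{1/2}$ has $m$ eigenvalues at least $1$. Consequently,
$$\#\{l:\tau_l\le x\}\le8\operatorname{tr}(W^{1/2}\Xi W^{1/2})^4+8(2x\delta)^4\operatorname{tr}W^4 .$$
The last term is at most $Cx^{3/2}$, since $x\delta\|W\|\le1$. For the first, write $W^{1/2}\Xi W^{1/2}=\sum_j\xi_jF_j$, where $F_j=W^{1/2}(e_je_{j+1}^\top+e_{j+1}e_j^\top)W^{1/2}$. The bound on $W_{jj}$ gives $\sum_jF_j^2\preceq C\delta W$. Expand the fourth power and use $|\operatorname{tr}F_jF_lF_jF_l|\le\operatorname{tr}F_j^2F_l^2$. The expected trace is then at most
$$C\operatorname{tr}\Big(\sum_jF_j^2\Big)^2\le C\delta^2\operatorname{tr}W^2\le Cx^{3/2}.$$
This proves the counting bound. Summing over dyadic $x$ proves the second claim.

For (b), the eigenvalue of $R(z)$ associated with $s_l$ is $O_P(1)/(\delta(1+\tau_l))$, uniformly in $l$. All other eigenvalues are $O_P(n^{-1/2})$. Part (a) now gives the Frobenius bound. It also shows that the singular values above $h-\epsilon\sqrt n$ contribute $O_P(\sqrt{\epsilon n})$ to each trace. Apply the Marchenko–Pastur law to the rest, and let $\epsilon\downarrow0$.

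For (c), use $[(z-J)^{-1}]_{11}\ge v_1^2/v^\top(z-J)v$ with $v_j=(1-(j-1)n^{-1/3})_+$. In (10), the coefficient of $v_1^2$ in the second sum is $\sqrt q+O(1)$. The later coefficients are $O(j/\sqrt n)$. So $v^\top Hv=\sqrt q+O(n^{1/6})$. Both $K\delta\|v\|^2$ and $v^\top\Xi v$ are $O_P(n^{1/6})$. ∎

### B.3 Proof of Lemma 2

Let $\bar e$ be the unit vector along $(I-UU^\top)e_i$, so that $\bar e=e_i+O(n^{-1/2})$. In the bases $(\Lambda,V_\perp;\,U,\bar V,\bar e)$, the dilation of $L$ is
$$\mathbf L=\begin{bmatrix}\mathbf G&F\\F^\top&K\end{bmatrix},\qquad K=K_0+O_P(1)\in\mathbb R^{(2r+1)\times(2r+1)} .$$
Here $K_0$ is the dilation of $\Sigma V_1^\top\bar V$, bordered by a zero last row and column. It has $r$ positive and $r$ negative eigenvalues, all of modulus at least $c\sigma_r$.

The matrix $F$ is Gaussian and independent of $G$. Its nonzero blocks are $\Lambda^\top E_{\rm left}\bar V$ and $V_\perp^\top E_{\rm left}^\top[U,\bar e]$. They are independent, and the first is standard Gaussian. The second has i.i.d. rows with covariance $\operatorname{diag}(I_r,a)+O(n^{-1/2})$. Define
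$$\Psi(z)=z-K-F^\top R(z)F .$$
Given $G$, the matrix $F^\top RF$ is within $O_P(\|R\|_F)$ of its mean.

**Part (a):** For $z$ as in Lemma 6(b), we have $\Psi(z)=-K_0+O_P(\sqrt n)$. Its last diagonal entry is $h-a\sqrt{T_1}+o_P(\sqrt n)=d+o_P(\sqrt n)$. Block elimination shows that
$$\Psi(z)^{-1}=\operatorname{diag}(0,\dots,0,1/d)+o_P(n^{-1/2}),\tag{12}$$
and that $\Psi(z)$ has $r+\iota$ negative eigenvalues with probability tending to one.

When $z$ is not an eigenvalue of $\mathbf G$, inertia is additive under Schur complements. So $\mathbf L$ has $\#\{l:s_l>z\}+r+\iota$ eigenvalues above $z$. Apply this at $s_1+\delta$ and at the first $j$ midpoints between consecutive $s_l$. The resulting interval around $s_j$ contains exactly one eigenvalue of $\mathbf L$, namely $S^{(j+\iota)}$.

To find its eigenvector, put
$$\psi=(u_j,v_j),\qquad \zeta=\Psi(s_j)^{-1}F^\top\psi,\qquad x=(\psi+R(s_j)F\zeta,\ \zeta),\qquad \vartheta=\tfrac12\psi^\top F\zeta .$$
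Direct multiplication gives $(\mathbf L-s_j)x=\vartheta(\psi,0)$. Since $F^\top\psi=O_P(1)$, both $\zeta$ and $\vartheta$ are $O_P(n^{-1/2})$, and $R(s_j)F\zeta=O_P(n^{-1/3})$. Therefore
$$(\mathbf L-s_j-\vartheta)x=-\vartheta\,(R(s_j)F\zeta,\ \zeta)=O_P(n^{-5/6}).$$
By the gaps in (8), $x$ is within $O_P(n^{-2/3})$ of the eigenspace of $S^{(j+\iota)}$. This gives the claims about $P^{(j+\iota)}$ and $Q^{(j+\iota)}$.

The last coordinate of $F^\top\psi$ is $\sqrt a\,g_j+o_P(1)$. Since $\Lambda^\top e_i=0$, equation (12) gives the formula for $P_i^{(j+\iota)}$.

**Part (b):** The function $z-am_2(z)$ is increasing, and equals $d+o(\sqrt n)<0$ at $z=h$. By (9), its root is $z_*+o(\sqrt n)$.

Take an interval of length $c\sqrt n$ around $z_*$ that is separated from $h$ on the same scale. There $\|R\|_F=O_P(1)$ and $\|\partial_zR\|_F=O_P(n^{-1/2})$. Bounding one value and integrating the derivative shows that $F^\top RF$ is uniformly within $O_P(1)$ of its conditional mean. Hence, uniformly on this interval, the last diagonal entry of $\Psi(z)$ is $z-am_2(z)+o_P(\sqrt n)$. The rest of its last column is $O_P(1)$.

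Counting inertia on either side of $z_*$ gives $S^{(1)}=z_*+o_P(\sqrt n)$. The eigenvector is $(R(S^{(1)})F\zeta,\zeta)$, where $\Psi(S^{(1)})\zeta=0$. This equation forces the first $2r$ coordinates of $\zeta$ to be $O_P(1/\sigma_r)=o_P(n^{-1/2})$.

Normalize the eigenvector to have squared norm $2$. The square of its last coordinate is then $2/(1-a\,\partial_zm_2(z_*))+o_P(1)$. Differentiating the root equation $z=am_2(z)$ in $a$ identifies this, up to $o_P(1)$, with
$$\frac{a\,\partial_a(z_*^2)}{z_*^2}=\frac{T_1-N/(a-1)^2}{T_1+N/(a-1)}=\theta .$$
Finally, the nonzero block of the last column of $F$ is $(1+O(1/n))V_\perp^\top(\varepsilon-E_{\rm left}^\top UU_i^\top)$. Substituting it gives both formulas. ∎

### B.4 Proof of Lemma 3

Here $s_l,h,\tau_l$ refer to $X$, and $\lambda_l$ are the eigenvalues of $AA^\top$. Given $A$, the law of $B$ is invariant under sign changes and permutations of its coordinates in the eigenbasis $(w_l)$.

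**Part (a):** Let $\Pi=\sum_{j\le k}x_jx_j^\top$, and fix $\epsilon>0$. By (8), there is a $[0,1]$-valued Lipschitz function $\chi$ of $(s_k-h)/\delta$ and $(s_k-s_{k+1})/\delta$ with two properties. It equals one with probability at least $1-\epsilon$, and on its support $s_k-s_l\ge c\delta(1+\tau_l)$ for all $l>k$.

First-order perturbation theory gives
$$\|\nabla\Pi\|_F^2=2\sum_{j\le k<l\le p}\frac{s_j^2+s_l^2}{(s_j^2-s_l^2)^2}\le2k\sum_{l>k}(s_k-s_l)^{-2},$$
where zero singular values contribute $O(1)$. Lemma 6(a) yields $\mathbb E\|\nabla(\chi\Pi)\|_F^2\le Cn^{1/3}$. The columns of $X$ are exchangeable, so the Gaussian Poincaré inequality in $B$ gives
$$\mathbb E\|\chi\Pi-\mathbb E[\chi\Pi\mid A]\|_F^2\le C(m/q)\,n^{1/3}\to0 .$$
Letting $\epsilon\downarrow0$, we get $\mathbb E\|\Pi-\mathbb E[\Pi\mid A]\|_F^2\to0$.

By sign symmetry, $\mathbb E[\Pi\mid A]=\sum_l\pi_lw_lw_l^\top$, with $\pi_l\in[0,1]$ summing to $k$. Thus $\mathbb E\sum_l\pi_l(1-\pi_l)\to0$.

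The $\pi_l$ are the partial derivatives of a symmetric convex function of $(\lambda_l)$, namely the expected sum of the top $k$ eigenvalues of $\operatorname{diag}(\lambda)+BB^\top$. They are therefore nonincreasing in $l$. With $\Delta=\sum_{l>k}\pi_l=\sum_{l\le k}(1-\pi_l)$,
$$\sum_l\pi_l(1-\pi_l)\ge\pi_k\Delta+(1-\pi_{k+1})\Delta\ge\Delta .$$
It follows that $\mathbb E\|\Pi-\sum_{j\le k}w_jw_j^\top\|_F^2=2\mathbb E\Delta\to0$.

**Part (b):** We follow the principle that small variance forces decorrelation of gradients [Cha14]. The version we need is this: if $F$ is Lipschitz and $F(XO)=F(X)$ for all orthogonal $O$, then
$$\mathbb E\big\|\mathbb E[\nabla_AF\mid A]\big\|_F^2\le\frac{2q}m\operatorname{var}F+\frac3m\,\mathbb E\|\nabla F\|_F^2 .\tag{13}$$

To prove (13), let $F_\ell$ be the Hermite component of degree $\ell\ge1$. Its coefficient tensor $\mathcal T\in(\mathbb R^p\otimes\mathbb R^q)^{\otimes\ell}$ is invariant under simultaneous rotation of the $\mathbb R^q$ factors. Normalize it to unit norm, and draw an entry with probability equal to its square. Let $n_s$ count the occurrences of column $s$ among the indices of that entry. Conditioning on $A$ deletes the entries that involve $B$, so
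$$\mathbb E\big(\mathbb E[F_\ell\mid A]^2\big)=\mathbb P\Big(\sum_{s\in B}n_s=0\Big)\,\mathbb EF_\ell^2 .$$

On a pair of the $\mathbb R^q$ factors, let $\mathcal S$ be the swap and let $\mathcal C=\sum_{s,u}e_se_u^\top\otimes e_se_u^\top$. Averaging $\sum_se_se_s^\top\otimes e_se_s^\top$ over rotations gives $(I+\mathcal S+\mathcal C)/(q+2)$. Hence
$$\mathbb E\sum_sn_s^2=\ell+\frac1{q+2}\sum_{j\ne l}\langle\mathcal T,(I+\mathcal S_{jl}+\mathcal C_{jl})\mathcal T\rangle .$$
Let $\mathcal J_{su}$ be the sum, over the $\ell$ factors, of the action of $e_se_u^\top-e_ue_s^\top$. Then
$$0\preceq\sum_{s<u}\mathcal J_{su}^\top\mathcal J_{su}=\ell(q-1)I+\sum_{j\ne l}(\mathcal S_{jl}-\mathcal C_{jl}).$$
Since $\|\mathcal S\|=1$, these two displays give $\mathbb E\sum_sn_s^2\le2\ell+3\ell^2/q$.

By permutation invariance, we may take the columns of $B$ to be an independent uniform $m$-subset. The sum $\sum_{s\in B}n_s$ then has conditional mean $m\ell/q$ and conditional variance at most $(m/q)\sum_sn_s^2$. By Chebyshev's inequality, it vanishes with probability at most $2q/(m\ell)+3/m$. Multiplying by $\ell\,\mathbb EF_\ell^2$ and summing over $\ell$ proves (13).

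Now let $F$ be $s_j-h$ clipped to $[-K\delta,K\delta]$, and let $\mathbf 1_K$ indicate that no clipping occurs. Then $\nabla_AF=\mathbf 1_Kx_jx_j^\top A/s_j$. The right side of (13) is at most $2qK^2\delta^2/m+3/m$, which tends to zero. By sign symmetry,
$$\mathbb E[\mathbf 1_K(x_j^\top Av)^2\mid A,v]\le\max_l\lambda_l\,\mathbb E[\mathbf 1_K\langle x_j,w_l\rangle^2\mid A]\le(h+K\delta)\|A\|\,\big\|\mathbb E[\nabla_AF\mid A]\big\|_F=o_P(n).$$
Let $K\to\infty$ and use (8).

**Part (c):** By part (a) and passage to subsequences, we may assume that $m\asymp n^{2/3}$. Put $z=h+K\delta$, and work on the event $s_1\le z-\delta$. By (8), its probability is arbitrarily close to one for large $K$. Applying (8) to $A$ gives
$$h^2-\lambda_1=mh/\sqrt q+O_P(n^{1/3}).\tag{14}$$

Let $\tilde X=[\tilde A,\tilde B]$ be $X$ with its row in the direction $w_1$ removed. The vector $\zeta=B^\top w_1$ is standard Gaussian and independent of $(A,\tilde B)$. Let $(\mu_l,\tilde x_l)$ be the eigenpairs of $\tilde X\tilde X^\top$, and put $\beta_l=\langle\zeta,\tilde B^\top\tilde x_l\rangle$.

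Interlacing gives $\mu_1\ge s_2^2$. By (14), with probability tending to one,
$$\|\tilde B^\top\tilde x_1\|^2\ge\mu_1-\lambda_1\ge cm .$$
Consequently,
$$\beta_1^{-2}=O_P(n^{-2/3}),\qquad z^2-\mu_1=O_P(n^{1/3}).\tag{15}$$
The secular function
$$\psi(\mu)=\mu-\lambda_1-\|\zeta\|^2-\sum_l\frac{\beta_l^2}{\mu-\mu_l}$$
vanishes at $s_1^2$, and its derivative there is $\langle x_1,w_1\rangle^{-2}$.

We claim that $\psi(z^2)=O_P(n^{1/3})$. Let $H$ and $\tilde H$ be the $m\times m$ blocks, indexed by the columns of $B$, of
$$D=z^2(z^2-X^\top X)^{-1}\qquad\text{and}\qquad z^2(z^2-\tilde X^\top\tilde X)^{-1}.$$
Then $\psi(z^2)=z^2-\lambda_1-\zeta^\top\tilde H\zeta$. We have $0\preceq\tilde H\preceq H$, and the difference has rank at most one. Therefore
$$\zeta^\top\tilde H\zeta=\operatorname{tr}\tilde H+O_P(\|\tilde H\|_F)=\operatorname{tr}H+O_P(\|H\|_F).$$

The law of $D$ is orthogonally invariant. Given its spectrum, each entry of $D-(\operatorname{tr}D/q)I$ has second moment at most $C\|D\|_F^2/q^2$. By Lemma 6(b), this is $O_P(n^{-2/3})$, and $\operatorname{tr}D=O_P(n)$. It follows that $\|H\|_F=O_P(n^{1/3})$ and $\operatorname{tr}H=mH_{11}+O_P(n^{1/3})$. Lemma 6(c) gives $mH_{11}\ge mh/\sqrt q-O_P(n^{1/3})$. Since $\psi(z^2)>0$, the claim follows from (14).

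As $z^2-s_1^2\ge cn^{1/3}$, we obtain
$$\Theta:=\frac{\psi(z^2)}{z^2-s_1^2}=1+\sum_l\frac{\beta_l^2}{(z^2-\mu_l)(s_1^2-\mu_l)}=O_P(1).$$
Compare this sum term by term with the derivative of $\psi$, and then bound its first term by $\Theta$. By (15),
$$\langle x_1,w_1\rangle^{-2}\le\Theta\,\frac{z^2-\mu_1}{s_1^2-\mu_1}\le\Theta^2\,\frac{(z^2-\mu_1)^2}{\beta_1^2}=O_P(1).\qquad∎$$

### B.5 Proof of Lemma 4

Normalize $x$ and $\omega$ to unit length. Rotate the first $N_1$ rows of $Y$ by an independent Haar rotation of $\operatorname{col}U_\perp$. This preserves the law of the data, and rotates $x$ and $\omega$ together.

A Haar 2-frame in $\operatorname{col}U_\perp$ can be generated by projecting and orthonormalizing independent vectors $\zeta,\zeta'\sim\mathcal N(0,I_{N_1})$. By incoherence, unit vectors in $\operatorname{col}\bar U$ have entries $O(n^{-1/2})$. The hypotheses then give, up to $o_P(n^{-1/4})$ in $\ell_4$ norm,
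$$x=\zeta/\sqrt{N_1},\qquad \omega=w:=\bar U\bar U^\top\omega+\|U_\perp^\top\omega\|\,\zeta'/\sqrt{N_1}.$$
Both right sides have $\ell_4$ norm $O_P(n^{-1/4})$. Since $\|u\circ v\|\le\|u\|_4\|v\|_4$, we get
$$N_1\|\omega\circ x\|^2=\sum_l\zeta_l^2w_l^2+o_P(1).$$
The weights $w_l^2$ are independent of $\zeta$. Their sum tends to one and their maximum tends to zero, in probability. Chebyshev's inequality completes the proof. ∎

### B.6 Proof of Lemma 5

For $k=1$, the variable $x$ is exactly standard normal, by a result of Shepp [She64]; see also [Qui94] for the change of variables below. We also need its dependence on $\rho$. Let $\varphi$ be the standard normal density.

**Claim.** *Conditionally on a suitable auxiliary variable, $x$ has a density proportional to $\varphi(x)$ times a nondecreasing function of $|x|$. Under the same conditioning, $\rho$ is a nondecreasing, unbounded function of $|x|$.*

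We first deduce the lemma, working conditionally. The claim gives a quantile coupling with $x_0\sim\mathcal N(0,1)$ in which $|x|\ge|x_0|$ and $|x|$ increases with $|x_0|$. This proves the stochastic domination. It also shows that $\tau=\frac12\log(1+\gamma/\rho^2)$ is a positive nonincreasing function of $|x_0|$ that tends to zero.

Put $\alpha=\mathbb P(|\xi|>z)$ and
$$u(x,s)=\mathbb P\big(|e^{-s}x+\sqrt{1-e^{-2s}}\,\xi|>z\big).$$
For $s>0$, this function is even in $x$, with $\partial_xu>0$ for $x>0$. It satisfies $u(x,\infty)=\alpha$ and the Ornstein–Uhlenbeck equation $\varphi\,\partial_su=\partial_x(\varphi\,\partial_xu)$.

The probability in the lemma is $\mathbb Eu(\kappa x,\tau)\ge\mathbb Eu(x_0,\tau)$. Up to endpoints, $\{\tau<s\}=\{|x_0|>r_s\}$ for some $r_s\ge0$. Therefore
$$\mathbb Eu(x_0,\tau)-\alpha=-\int_0^\infty\!\!\int_{|x|>r_s}\varphi\,\partial_su\,dx\,ds=2\int_0^\infty\varphi(r_s)\,\partial_xu(r_s,s)\,ds>0 .$$
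The inequality is strict because $0<r_s<\infty$ for small $s$. Fubini's theorem applies because $s\mapsto u(x,s)$ is a sum of two normal tail probabilities, each with at most one turning point. Its total variation is thus at most $4$.

**Proof of the claim.** Assume $\sigma\le\sigma'$ without loss of generality, and put $c_\pm=(1/\sigma\pm1/\sigma')/2$. Write $(\|X\|,\|X'\|)=\rho(\cos\phi,\sin\phi)$, and define
$$w=c_+\rho\sin2\phi,\qquad y=\rho(c_-+c_+\cos2\phi),\qquad \Delta=\sqrt{c_+^2y^2+(c_+^2-c_-^2)w^2}.$$
Then $w^2+y^2=\|X\|^2/\sigma^2+\|X'\|^2/\sigma'^2$. The map $(\rho,\phi)\mapsto(w,y)$ is a bijection onto $\{w>0\}$. Its Jacobian is $2\Delta$, and
$$\rho=(\Delta-c_-y)/(c_+^2-c_-^2).$$
We may write $x=w\vartheta_1$, with $\vartheta$ uniform on the unit sphere of $\mathbb R^k$ and independent of $(w,y)$. The vector $(w\vartheta,y)\in\mathbb R^{k+1}$ then has density proportional to $e^{-(w^2+y^2)/2}\rho^k/\Delta$.

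If $k\ge2$, then $\rho$ and $\rho^k/\Delta$ both increase with $w$ for fixed $y$, because $|c_-y|\le\Delta$. Conditioning on all coordinates except $x$ proves the claim.

If $k=1$, the density is proportional to $\varphi(w)\varphi(y)(1-c_-y/\Delta)$. Integrating out $y$ shows that $x$ is standard normal. For $R>w/c_+$, put $H=\sqrt{c_+^2R^2-w^2}$ and $y_\pm=c_-R\pm H$. Then
$$\mathbb P(\rho\le R\mid w)=\int_{y_-}^{y_+}\varphi(y)\,(1-c_-y/\Delta)\,dy .$$
Let $\Delta_\pm$ be the values of $\Delta$ at $y_\pm$. The derivative of this probability in $w$ is $(c_+^2-c_-^2)w$ times
$$-\frac RH\Big(\frac{\varphi(y_+)}{\Delta_+}+\frac{\varphi(y_-)}{\Delta_-}\Big)+\int_{|y_-|}^{y_+}\frac{c_-y\,\varphi(y)}{\Delta^3}\,dy\ \le\ \frac{\varphi(y_-)}{\Delta_-}\Big(\frac{c_-}{c_+^2}-\frac RH\Big)<0,$$
where we used $R/H\ge1/c_+$. So $\rho$ is stochastically increasing in $w=|x|$, and $\rho\ge|x|/c_+$. Taking the conditional quantile level of $\rho$ as the auxiliary variable proves the claim. ∎
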